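# The Sharp Price of Inner CARE Embedding in Rehearsal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In rehearsal learning, a decision-maker alters some variables so that $d$ outcomes land in a desired region. The chance that they do is the AUF (Avoiding Undesired Future) probability. For irregular regions, Du et al. (2025) optimize the probability of an inscribed rectangle, the *inner CARE embedding*. We ask *how much* probability such an embedding can be guaranteed to keep, and *which* of its design choices causes the loss. For convex regions whose optimal AUF probability is at least $1-\delta$, we find the exact worst case for canonical rectangles. If the rectangle may be rotated, the worst case is $(2\log(d/\delta)/d)^{d/2}e^{o(d)}$, and parallelotopes do no better. The true success probability of the selected action can be equally small. Finally, for $\delta\le 1/10$ we determine, up to $e^{o(d)}$, the best guarantee of any family of inner approximations described by $b\ge d^2$ bits.

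## 1. Introduction

When a model predicts a bad outcome, one would like to act so that the prediction does not come true. This is the AUF problem (Zhou, 2022). Consider a plant whose product must pass a joint specification on $d$ quality indicators $\mathbf Y$. After inspecting the raw material $\mathbf x$, the operator chooses settings $\mathbf z^\xi$, hoping that $\mathbf Y$ falls in the acceptable region $\mathcal S$. Rehearsal learning (Qin et al., 2023) models the effect of these settings through structural equations.

Du et al. (2025) identify a case in which this probability has a product formula. Their CARE condition requires $\mathcal S$ to be a rectangle aligned with the principal axes of the noise. For other regions, they inscribe such a rectangle and optimize its probability. Their Prop. 3.10 shows that this surrogate is a lower bound, but gives no estimate of the gap.

The embedding makes three commitments: it fixes the axes, it uses a rectangle, and it replaces $\mathcal S$ by a simple subset. We remove these commitments in turn and compute the worst case at each stage (Tab. 1). Write $\Psi(t)=2\Phi(t)-1$ and $p=\Psi^{-1}(1-\delta)$.

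*Table 1. Probability retained in the worst case when the optimum is at least $1-\delta$. The first row is exact. The others are sharp up to $e^{o(d)}$, under the hypotheses of Thms. 3.2 and 4.2.*

| Inner approximation | Retained probability |
|---|---|
| Canonical rectangle | $\Psi(p/\sqrt d)^d$ |
| Rotated rectangle or parallelotope | $(2\log(d/\delta)/d)^{d/2}$ |
| Ellipsoid | $(2e\log(d/\delta)/d)^{d/2}$ |
| Best $b$-bit family | $(se^{1-s})^{d/2}$, where $s=1-(d\delta/b)^{2/d}$ |

The contributions are as follows:

1. We give the exact worst case of the inner CARE embedding, for all $d$ and $\delta$.
2. We determine the gain from rotating the rectangle, including the constant in the base of the exponential.
3. We show that the loss affects the selected action as well as the reported bound.
4. We prove matching upper and lower bounds relating the description length of an inner approximation to the probability it retains.

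## 2. Preliminaries and problem setup

In a linear Gaussian structural rehearsal model,
$$\mathbf Y=\mathbf A\mathbf x+\mathbf B\mathbf z^\xi+\mathbf C\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\boldsymbol\Sigma)$$
(Du et al., 2025, Lemma 3.4). Fix an eigendecomposition $\mathbf C\boldsymbol\Sigma\mathbf C^{\mathsf T}=\mathbf Q^{\mathsf T}\boldsymbol\Lambda\mathbf Q\succ0$, and apply $\boldsymbol\Lambda^{-1/2}\mathbf Q$ to the outcome and to $\mathcal S$. The outcome becomes $\mu+g$, where the alteration determines $\mu$ and $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$. Canonical rectangles become axis-parallel boxes.

To isolate the effect of the embedding, we assume that $\mathbf B$ has rank $d$ and that the alteration ranges do not bind. The optimal AUF probability of a region $R$ is then
$$\Gamma(R)=\sup_\mu\gamma(R-\mu).$$
A box with half-sides $a_i$ has $\Gamma=\prod_i\Psi(a_i)$, attained only by aiming at its center. A *convex body* is a compact convex set with nonempty interior, and $\mathbb B$ is the Euclidean unit ball.

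**Definition 2.1 (Retained probability).** For a translation-invariant family $\mathcal F$ of regions, let
$$\rho_d(\mathcal F,\delta)=\inf_{\mathcal S}\ \sup\{\Gamma(R):R\in\mathcal F,\ R\subseteq\mathcal S\},$$
where $\mathcal S$ ranges over convex bodies with $\Gamma(\mathcal S)\ge1-\delta$, and $\sup\emptyset=0$.

Du et al. ask for a largest inscribed rectangle without fixing a notion of size. We measure size by $\Gamma$, so our upper bounds on $\rho_d$ apply to every other reading too.

In asymptotic statements $d\to\infty$, and $\delta$ may depend on $d$ subject to
$$\delta\le\delta_0<1,\qquad \log(1/\delta)=o(d),\tag{1}$$
where $\delta_0$ is a constant. All proofs are in Appx. B.

## 3. The price of a rectangle

This section treats canonical rectangles, then rotated ones, and then the actions they recommend.

### 3.1. Canonical rectangles

Let $\mathrm{Can}$ be the family of axis-parallel boxes.

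**Theorem 3.1.** *For every $d\ge1$ and $\delta\in(0,1)$,*
$$\rho_d(\mathrm{Can},\delta)=\Psi\big(p/\sqrt d\big)^d.$$

The worst case is approached by a single tolerance constraint on the sum of the standardized outcomes. Tab. 2 evaluates the formula.

*Table 2. Worst-case retained probability when the optimum is $0.99$.*

| $d$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
| $\rho_d(\mathrm{Can},0.01)$ | $0.87$ | $0.24$ | $0.0047$ | $6\times10^{-8}$ |

### 3.2. Rotated rectangles

The product formula of Du et al. only needs the face normals to yield independent Gaussian coordinates. It therefore holds for every box in the whitened coordinates, whatever its orientation, and their convex program keeps the same form. Call this family $\mathrm{Rot}$. Let $\mathrm{Par}$ and $\mathrm{Ell}$ be the families of parallelotopes and ellipsoids.

**Theorem 3.2.** *Under (1), the following hold.*

1. *Both $\rho_d(\mathrm{Rot},\delta)$ and $\rho_d(\mathrm{Par},\delta)$ equal $\big(2\log(d/\delta)/d\big)^{d/2}e^{o(d)}$.*
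2. *$\rho_d(\mathrm{Ell},\delta)=\big(2e\log(d/\delta)/d\big)^{d/2}e^{o(d)}$.*

*One intersection of $d\lceil\log d\rceil$ slabs gives all three upper bounds.*

For fixed $\delta$, rotation thus improves the guarantee by the superexponential factor $(\pi\log d/p^2)^{d/2}e^{o(d)}$.

The lower bound has two steps. First, after $o(d)$ directions are discarded, $\mathcal S$ contains a ball of radius $r\sim\sqrt{2\log(d/\delta)}$ around the optimal mean. No symmetry of $\mathcal S$ is needed, because the first-order optimality condition takes its place.

Second, a randomly rotated cube still fits in $\mathcal S$ when it is almost $\sqrt{\pi/2}$ times wider than the cube inscribed in that ball. Its vertices leave the ball but stay in $\mathcal S$. Without this step, the two bounds would differ exponentially.

### 3.3. From the surrogate to the decision

A loose lower bound might still have a good maximizer. For $\mathcal F\in\{\mathrm{Can},\mathrm{Rot}\}$, call $\mu$ an *$\mathcal F$-decision* if it is the center of a box of $\mathcal F$ that maximizes $\Gamma$ inside $\mathcal S$. If $\Gamma(\mathcal S)\ge1-\delta$, its true AUF probability $\gamma(\mathcal S-\mu)$ is at least $\rho_d(\mathcal F,\delta)$. This is essentially all that can be guaranteed.

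**Theorem 3.3.** *For each statement below, there is a convex body $\mathcal S\subset\mathbb R^d$ with $\Gamma(\mathcal S)\ge1-\delta$ that satisfies it.*

1. *Given $d\ge2$, $\delta\in(0,1)$ and $\epsilon>0$, every $\mathrm{Can}$-decision has AUF probability at most $\rho_{d-1}(\mathrm{Can},\delta)+\epsilon$.*
2. *Under (1), every $\mathrm{Rot}$-decision has AUF probability at most $\big(2\log(d/\delta)/d\big)^{d/2}e^{o(d)}$.*

With eleven outcomes, the best action can succeed with probability $99\%$ while the action selected by the best canonical embedding succeeds with probability below $0.5\%$.

## 4. An optimal trade-off for arbitrary embeddings

One might hope to avoid the loss by inscribing more elaborate shapes. We now allow any shapes and restrict only their number.

**Definition 4.1 (Dictionary).** A *$b$-bit dictionary* consists of at most $2^b$ compact subsets of $\mathbb R^d$, called templates, together with all their translates. Let $\rho_d^{(b)}(\delta)$ be the supremum of $\rho_d(\mathcal F,\delta)$ over all $b$-bit dictionaries $\mathcal F$.

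**Theorem 4.2.** *Assume (1) with $\delta_0=1/10$. Let $b=b(d)\ge d^2$ be integers, and put $s=1-(d\delta/b)^{2/d}$. Then*
$$\rho_d^{(b)}(\delta)=\big(se^{1-s}\big)^{d/2}e^{o(d)}.$$
*In particular, if $\log b=o(d)$, then*
$$\rho_d^{(b)}(\delta)=\left(\frac{2e}{d}\log\frac{b}{d\delta}\right)^{d/2}e^{o(d)}.$$

At $b=d^2$, this agrees with Thm. 3.2(2). Ellipsoids are therefore as good as the best dictionary with $d^2$ bits, and rotated rectangles are within a factor $e^{d/2+o(d)}$ of it.

A polynomial number of bits improves on rotated rectangles by only $e^{O(d)}$. Guaranteeing $e^{-O(d)}$ takes $e^{\Omega(d)}$ bits, and guaranteeing a constant requires $(\log b)/d\to\infty$.

## 5. Discussion

Fixing the axes costs a factor of order $\sqrt{\log d}$ per outcome, for fixed $\delta$. Using a rectangle in place of an ellipsoid costs a further $\sqrt e$ per outcome. The remaining factor, of order $\sqrt{d/\log d}$ per outcome, is shared by all inner approximations of polynomial description length. For convex $\mathcal S$, the true AUF probability is already log-concave in the action (Prékopa, 1973). With many outcomes, these results favor optimizing it directly.

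All statements concern the worst case, and the regions in Thm. 3.3 are very elongated. We make no claim about the time needed to find the embeddings. We also do not determine the sharp constant for rotated rectangles when $\log(1/\delta)$ is of order $d$.

## 6. Related work

**Rehearsal learning.** The embedding and its product formula are due to Du et al. (2025). Later work studies non-parametric models (Du et al., 2026) and order-based models (Tao et al., 2026), with other surrogate objectives. Bemporad et al. (2004) give algorithms for inscribing boxes in polytopes. We know of no earlier worst-case analysis of the inner CARE embedding.

**Convex sets in Gaussian space.** The closest work is Song (2026, Cor. 0.7), on the largest ellipsoid inside a sum of sets of large Gaussian measure. The logarithmic gain for ellipsoids, up to universal constants, should be credited there. An unspecified dilation constant changes probabilities by a factor $C^d$, whereas Thm. 3.2 identifies the base of the exponential. Gordon et al. (1996) study volumes of inscribed parallelotopes and zonoids. De et al. (2024) approximate convex sets in Gaussian symmetric difference, which does not require containment.

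**Techniques.** Lemma B.2 adapts the selection procedure of Dvoretzky & Rogers (1950). Lemma B.3 applies Chevet's inequality in the form of Gordon (1985), and the Gaussian–Haar comparison of Marcus & Pisier (1981), to small blocks of columns. The vectors in Lemma B.4 form a classical embedding of $\ell_2$ in $\ell_1$ (Figiel et al., 1977). Thm. 4.2 uses random coding, the depth argument of Dyer et al. (1992), and random polytopes like those of Nazarov (2003). Volume thresholds for Gaussian random polytopes appear in Pivovarov (2007).

## 7. Conclusion

We determined the worst-case loss of the inner CARE embedding exactly, and that of its rotated version up to a subexponential factor. Both losses can pass to the selected action. The trade-off in Thm. 4.2 shows that a superexponential loss is unavoidable for every dictionary of inner approximations with polynomially many bits.

## A. Standard tools

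We use the following classical facts (see Ledoux & Talagrand, 1991; Schneider, 2014).

- **Gaussian concentration.** If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb P(f(g)>\mathbb Ef(g)+u)\le e^{-u^2/2}$ for $u\ge0$.
- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(X'_i-X'_j)^2$ for all $i,j$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
- **Symmetrization and contraction.** For i.i.d. $\theta_j$ and independent signs $\sigma_j$,
$$\mathbb E\sup_{|x|\le1}\sum_j\big(\mathbb E|\langle x,\theta_j\rangle|-|\langle x,\theta_j\rangle|\big)\le2\,\mathbb E\Big|\sum_j\sigma_j\theta_j\Big|.$$
- **Brunn–Minkowski.** A convex body $K$ satisfies $\operatorname{vol}\frac12(K-K)\ge\operatorname{vol}K$.
- **Blaschke–Santaló.** If the convex body $K=-K$ has support function $h_K$ and $\theta$ is uniform on the sphere, then $\mathbb E\,h_K(\theta)^{-d}\le\operatorname{vol}\mathbb B/\operatorname{vol}K$.
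- **Monotonicity of mixed volumes.** For compact convex $A\subseteq K$ and $t\ge0$, $\operatorname{vol}(A+tK)-\operatorname{vol}A\le\operatorname{vol}((1+t)K)-\operatorname{vol}K$.

## B. Proofs

### B.1. Proof of Theorem 3.1

Call a convex body *normalized* if $\gamma(\mathcal S)=\Gamma(\mathcal S)\ge1-\delta$. Every body in Def. 2.1 has a normalized translate.

**Lemma B.1.** *A normalized body satisfies $\int_{\mathcal S}y\,d\gamma=0$ and $p\mathbb B\subseteq\mathcal S$.*

*Proof.* The integral is the gradient of $\mu\mapsto\gamma(\mathcal S-\mu)$ at its maximizer $0$, so it vanishes. In particular $0\in\operatorname{int}\mathcal S$.

For a unit vector $\theta$, put $t=\langle y,\theta\rangle$ and $h=h_{\mathcal S}(\theta)>0$. We have $t\le h$ on $\mathcal S$, and $1+t/h<0$ when $t<-h$. Therefore
$$\gamma(\mathcal S)=\int_{\mathcal S}(1+t/h)\,d\gamma\le\int_{\{|t|\le h\}}(1+t/h)\,d\gamma=\Psi(h).$$
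Hence $h_{\mathcal S}(\theta)\ge p$ for all $\theta$. ∎

The ball $p\mathbb B$ contains $[-p/\sqrt d,p/\sqrt d]^d$, which gives the lower bound.

For the upper bound, take $p'>p$ and intersect $\{|\sum_i y_i|\le p'\sqrt d\}$ with a centered ball large enough that the measure exceeds $1-\delta$. An axis-parallel box in this body has $\sum_i a_i\le p'\sqrt d$. Since $\log\Psi$ is increasing and concave, $\prod_i\Psi(a_i)\le\Psi(p'/\sqrt d)^d$. Let $p'\downarrow p$. ∎

### B.2. Proof of Theorem 3.2

**Lemma B.2.** *If $\mathcal S$ is normalized and $r>0$, there is a subspace $E$ of codimension $k$ such that $r\mathbb B\cap E\subseteq\mathcal S$ and $\Phi(r)^k\ge1-\delta$.*

*Proof.* Start with $E_1=\mathbb R^d$. If there is a point $x\in(r\mathbb B\cap E_j)\setminus\mathcal S$, choose $v_j$ with $\langle x,v_j\rangle>1$ and $\langle y,v_j\rangle\le1$ on $\mathcal S$. Write
$$v_j=\alpha_ju_j+v_j',\qquad u_j\in E_j,\quad |u_j|=1,\quad v_j'\in E_j^\perp,$$
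with $\alpha_j>0$. Then $\alpha_j>1/r$. Put $E_{j+1}=E_j\cap u_j^\perp$. The procedure stops after $k\le d$ steps, and we take $E=E_{k+1}$.

The $u_j$ are orthonormal. Every $y\in\mathcal S$ satisfies
$$\langle y,u_j\rangle\le t_j(y):=\frac{1-\langle y,v_j'\rangle}{\alpha_j},$$
and $t_j$ depends only on the coordinates along $u_1,\dots,u_{j-1}$. Integrating these coordinates in reverse order gives
$$\int\prod_{j\le k}\frac{\mathbf 1\{\langle y,u_j\rangle\le t_j(y)\}}{\Phi(t_j(y))}\,d\gamma=1.$$
So $F(y)=\prod_j\Phi(t_j(y))^{-1}$ satisfies $\int_{\mathcal S}F\,d\gamma\le1$. The function $F$ is convex because $\Phi$ is log-concave. By Lemma B.1 and Jensen's inequality,
$$1\ge\gamma(\mathcal S)F(0)\ge(1-\delta)\Phi(r)^{-k}.\qquad∎$$

Write $\|y\|_{\mathcal S}=\inf\{t>0:y\in t\mathcal S\}$. This gauge is sublinear, but need not be even.

**Lemma B.3.** *Let $0\in\operatorname{int}\mathcal S$, $\dim E=n$, $r\mathbb B\cap E\subseteq\mathcal S$ and $\ell=\mathbb E\|g\|_{\mathcal S}$. For each integer $1\le m\le n$, the set $\mathcal S\cap E$ contains a centered $n$-dimensional cube of half-side $a$, where*
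$$\frac1a=\sqrt{n+m+1}\left(\frac{\sqrt{2/\pi}}r+\frac{2\ell}{\sqrt m}\right).$$

*Proof.* Identify $E$ with $\mathbb R^n$. On $E$, $\|y\|_{\mathcal S}=\max_{v\in T}\langle y,v\rangle$ for a compact set $T\subseteq r^{-1}\mathbb B\cap E$. The projection $g_E$ of $g$ satisfies $\mathbb E\|g_E\|_{\mathcal S}\le\ell$ by Jensen's inequality.

Let $G$ be a standard Gaussian $n\times j$ matrix with $j\le m$. For $\sigma,\sigma'\in\{\pm1\}^j$ and $v,v'\in T$,
$$\mathbb E\big(\langle G\sigma,v\rangle-\langle G\sigma',v'\rangle\big)^2=j|v-v'|^2+\langle v,v'\rangle|\sigma-\sigma'|^2.$$
Since $\langle v,v'\rangle\le r^{-2}$, we can compare with the process $\sqrt j\langle g_E,v\rangle+r^{-1}\langle g',\sigma\rangle$, where $g'$ is an independent standard Gaussian vector. Sudakov–Fernique gives
$$\mathbb E\max_\sigma\|G\sigma\|_{\mathcal S}\le\sqrt j\,\ell+j\sqrt{2/\pi}/r.$$

Write $G=UW$ with $W=(G^{\mathsf T}G)^{1/2}$. Then $U$ is a uniform orthonormal $j$-frame independent of $W$, and $\mathbb EW=\kappa I$ by rotation invariance. A uniformly chosen singular value $\zeta$ of $G$ satisfies
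$$\mathbb E\zeta=\kappa,\qquad\mathbb E\zeta^2=n,\qquad\mathbb E\zeta^4=n(n+j+1).$$
Hölder's inequality gives $\kappa\ge(\mathbb E\zeta^2)^{3/2}(\mathbb E\zeta^4)^{-1/2}\ge n/\sqrt{n+m+1}$. Applying Jensen's inequality conditionally on $U$,
$$\mathbb E\max_\sigma\|U\sigma\|_{\mathcal S}\le\frac{\sqrt{n+m+1}}n\left(\sqrt m\,\ell+\frac{j\sqrt{2/\pi}}r\right).$$

Split a uniformly random orthonormal basis $u_1,\dots,u_n$ into at most $2n/m$ blocks of size at most $m$. Summing the last bound over the blocks gives $\mathbb E\max_\sigma\|\sum_i\sigma_iu_i\|_{\mathcal S}\le1/a$. So for some basis, every vertex $a\sum_i\sigma_iu_i$ lies in $\mathcal S$. ∎

**Lower bounds.** Normalize $\mathcal S$, and define $r$ by $1-\Phi(r)=\delta(\log d)^2/d$. By (1),
$$r^2=(2+o(1))\log(d/\delta)=o(d).$$
Lemma B.2 gives a subspace $E$ of codimension
$$k\le\frac{-\log(1-\delta)}{1-\Phi(r)}=O\!\left(\frac d{\log^2d}\right).$$

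By Lemma B.1, the gauge is $1/p$-Lipschitz. It is at most $1$ with probability at least $1-\delta$, so
$$(1-\delta)(\ell-1)_+^2\le\operatorname{Var}\|g\|_{\mathcal S}\le p^{-2}.$$
Thus $\ell=O(1)$. Lemma B.3 with $m=\lceil r\sqrt d\rceil$ now gives a cube $C\subseteq\mathcal S\cap E$ of half-side $a=(1+o(1))r\sqrt{\pi/(2d)}=o(1)$.

Let $C'\subseteq p\mathbb B$ be a centered cube in $E^\perp$ of half-side $p/\sqrt d$. By convexity, the box $R=(1-1/d)C+C'/d$ lies in $\mathcal S$. As $\Psi(t)\sim\sqrt{2/\pi}\,t$ near zero and $k\log d=o(d)$,
$$\gamma(R)=\Psi\big((1-1/d)a\big)^{d-k}\,\Psi(pd^{-3/2})^k\ge(r^2/d)^{d/2}e^{-o(d)}.$$

Similarly, $\mathcal S$ contains the centered ellipsoid with semi-axes $(1-1/d)r$ in $E$ and $p/d$ in $E^\perp$. Its volume is $(2\pi er^2/d)^{d/2}e^{o(d)}$, and the Gaussian density on it is $(2\pi)^{-d/2}e^{-o(d)}$. Its measure is therefore at least $(er^2/d)^{d/2}e^{-o(d)}$. All these estimates are uniform in $\mathcal S$.

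**Upper bounds.** Since $\Gamma(R)\le(2\pi)^{-d/2}\operatorname{vol}R$, the next lemma completes the proof.

**Lemma B.4.** *Let $N=d\lceil\log d\rceil$ and $w=\sqrt{2\log(N/\delta)}$. For large $d$, there are unit vectors $\theta_1,\dots,\theta_N$ such that $K=\{y:\max_j|\langle y,\theta_j\rangle|\le w\}$ is a convex body with $\gamma(K)>1-\delta$, and*
$$(2\pi)^{-d/2}\operatorname{vol}R\le e^{o(d)}\begin{cases}(w^2/d)^{d/2}&\text{for parallelotopes }R\subseteq K,\\(ew^2/d)^{d/2}&\text{for ellipsoids }R\subseteq K.\end{cases}$$

*Proof.* A uniform unit vector $\theta$ satisfies $\mathbb E|\langle x,\theta\rangle|\ge\sqrt{2/(\pi d)}\,|x|$. By symmetrization and contraction, some choice of the $\theta_j$ satisfies
$$\frac1N\sum_j|\langle x,\theta_j\rangle|\ge c|x|\quad\text{for all }x,\qquad c=\sqrt{\frac2{\pi d}}-\frac2{\sqrt N}.\tag{2}$$
Here $c\sim\sqrt{2/(\pi d)}$, so $K$ is bounded. Also $\gamma(K)>1-Ne^{-w^2/2}=1-\delta$.

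If a translate of $\sum_{i=1}^d[-v_i,v_i]$ lies in $K$, then $\sum_i|\langle v_i,\theta_j\rangle|\le w$ for all $j$. By (2), $\sum_i|v_i|\le w/c$. The volume is at most $2^d\prod_i|v_i|\le(2w/(cd))^d$, which is the first bound.

If a translate of $A\mathbb B$ lies in $K$, with $A\succ0$, then $|A\theta_j|\le w$ for all $j$. Apply (2) to $x=Ag$ and take expectations:
$$\sqrt{2/\pi}\,w\ge c\,\mathbb E|Ag|\ge c\,\mathbb E\frac{\langle Ag,g\rangle}{|g|}=c\,\frac{\operatorname{tr}A}d\,\mathbb E|g|.$$
Thus $(\det A)^{1/d}\le(1+o(1))w$, which is the second bound. ∎

### B.3. Proof of Theorem 3.3

Let $K\subset\mathbb R^{d-1}$ be a symmetric convex body with Gaussian measure greater than $1-\delta$. Write points of $\mathbb R^d$ as $(y,z)$, let $P(y,z)=y$, and put
$$q=\sup\{\Gamma(PR):R\in\mathcal F,\ R\subseteq K\times\mathbb R\},$$
with $\Gamma(PR)$ computed in $\mathbb R^{d-1}$. For any $\epsilon>0$, we construct $\mathcal S$ for which every $\mathcal F$-decision succeeds with probability at most $q+\epsilon$.

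**Step 1: a strict inequality.** Let $\beta(u)$ be the supremum of $\Gamma(R)$ over $R\in\mathcal F$ inside $uK\times\mathbb R$. We claim that $\beta(u)<\beta(1)$ for $0<u<1$.

Take such a box with $\Gamma(R)\ge\beta(u)/2$, and let $a$ be its smallest half-side. Then $\Psi(a)\ge\beta(u)/2>0$ and $\Psi(a)^d\le\Gamma(K)<1$. So $a$ lies in a fixed compact subset of $(0,\infty)$. Dilating by $1/u$ multiplies $\Gamma(R)$ by at least $\Psi(a/u)/\Psi(a)$, which is bounded below by a constant greater than $1$. The claim follows.

**Step 2: the region.** Choose $\lambda\in(0,1)$ and $T>0$ with $\Gamma(\lambda K\times[0,T])\ge1-\delta$. Fix a small $\eta>0$. Choose a box $R\in\mathcal F$ inside $K\times\mathbb R$ with
$$\Gamma(R)>\beta\big(1-\eta(1-\lambda)\big),$$
and translate it vertically so that $-h\le z\le0$ on $R$. For large $M$, set
$$\mathcal S=\operatorname{conv}\big(R\cup(\lambda K\times[M-T,M])\big).$$
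Then $\Gamma(\mathcal S)\ge1-\delta$. Both generating sets, and hence $\mathcal S$, satisfy
$$\|y\|_K\le1-(1-\lambda)z/M.\tag{3}$$

**Step 3: the decision.** Let $R'\subseteq\mathcal S$ be a box of $\mathcal F$ with center $\mu=(\mu_y,\mu_z)$. Averaging (3) over opposite points of $R'$ and using $K=-K$ gives
$$R'-\mu\subseteq\big(1-(1-\lambda)\mu_z/M\big)K\times\mathbb R.$$
If $\mu_z\ge\eta M$, then $\Gamma(R')<\Gamma(R)$. So every $\mathcal F$-decision has $\mu_z<\eta M$.

Consider a point of $\mathcal S$ with $z\le2\eta M$. For large $M$, its weight on the second generating set is at most $(2\eta M+h)/(M-T)\le3\eta$. Its projection therefore lies in $PR+6\eta K$. By monotonicity of mixed volumes,
$$\gamma(\mathcal S-\mu)\le q+\big((1+6\eta)^{d-1}-1\big)\operatorname{vol}K+1-\Phi(\eta M).$$
Taking $\eta$ small and then $M$ large makes this at most $q+\epsilon$.

**Step 4: the choice of $K$.** For $\mathrm{Can}$, use the truncated slab of Appx. B.1 in dimension $d-1$. Since $PR$ is an axis-parallel box, $q\le\Psi(p'/\sqrt{d-1})^{d-1}$. Taking $p'$ close to $p$ proves part 1.

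For $\mathrm{Rot}$, use Lemma B.4 in dimension $d-1$. The set $PR$ is a sum of $d$ segments. Its volume is the sum of the volumes of the $d$ parallelotopes obtained by omitting one segment, and each of these has a translate in $K$. Hence $q\le(2\log(d/\delta)/d)^{d/2}e^{o(d)}$. Taking $\epsilon=q$ proves part 2. ∎

### B.4. Proof of Theorem 4.2

Put $L=\log(b/(d\delta))\ge\log d$, so that $s=1-e^{-2L/d}$. By passing to subsequences, it suffices to treat $L=O(d)$ and $L/d\to\infty$. The second case follows from the first, because $\rho_d^{(b)}\le1$ is nondecreasing in $b$ and $se^{1-s}\to1$ as $s\to1$. So assume $L=O(d)$.

**Upper bound.** Fix a dictionary, and set
$$\epsilon=\frac1{\log d},\qquad N=\left\lceil\frac{b+1}{\epsilon d}\right\rceil,\qquad r_0=\sqrt d+\sqrt{2\log(4/\delta)}.$$
Define $t\in(0,1)$ by $N(1-t^2)^{(d-1)/2}=\delta/4$, and let $w=tr_0$. Since $\log(4N/\delta)=(1+o(1))L$, we have $w^2=(1+o(1))sd$. For independent uniform unit vectors $\theta_j$, let
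$$\mathcal S=r_0\mathbb B\cap\{y:|\langle y,\theta_j\rangle|\le w\text{ for all }j\le N\}.$$

The complement of the ball has measure at most $\delta/4$. For a unit vector $u$, the spherical cap bound gives $\mathbb P(|\langle u,\theta_j\rangle|>t)\le(1-t^2)^{(d-1)/2}$. So the slabs remove expected measure at most $\delta/4$ from the ball. By Markov's inequality, $\gamma(\mathcal S)\ge1-\delta$ with probability at least $2/3$.

Call a template $R$ *large* if $\operatorname{vol}R\ge\operatorname{vol}((1+\epsilon)w\mathbb B)$, and put $\widetilde R=\frac12(\operatorname{conv}R-\operatorname{conv}R)$. If a translate of $R$ lies in $\mathcal S$, then $h_{\widetilde R}(\theta_j)\le w$ for all $j$. For large $R$, the Brunn–Minkowski, Blaschke–Santaló and Markov inequalities give
$$\mathbb P\big(h_{\widetilde R}(\theta_j)\le w\big)\le w^d\,\mathbb E\,h_{\widetilde R}(\theta_j)^{-d}\le(1+\epsilon)^{-d}\le2^{-\epsilon d}.$$
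Thus some large template fits with probability at most $2^{b-\epsilon dN}\le1/2$.

Hence there is an $\mathcal S$ with $\gamma(\mathcal S)\ge1-\delta$ in which no large template fits. A centered ball maximizes $\gamma$ among sets of a given volume, so every template that fits satisfies
$$\Gamma(R)\le\gamma\big((1+\epsilon)w\mathbb B\big)\le e^{o(d)}\gamma\big(\sqrt{sd}\,\mathbb B\big)\le e^{o(d)}(se^{1-s})^{d/2}.$$
The middle step uses $\gamma(uA)\le u^d\gamma(A)$ for $u\ge1$. The last is the Chernoff bound for $\chi_d^2$.

**Lower bound.** Let $m=\lfloor b/(8\delta)\rfloor$, so that $de^L/9\le m\le e^{2L}$. Draw $2^b$ independent templates, each the convex hull of $m$ independent standard Gaussian points. We show that with positive probability this dictionary works for all regions simultaneously.

*Step 1: finitely many regions.* Let $\mathcal S$ be normalized, and take a grid of mesh $\eta=\delta/(2d^2)$. Let $V$ be the union of the closed grid cubes that lie in $\mathcal S$ and meet $[-d,d]^d$.

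If all $2d$ points $y\pm d\eta e_i$ lie in $\mathcal S$, then so does $y+[-\eta,\eta]^d$. By slicing along lines, the points of $\mathcal S$ that fail any one of these conditions have measure at most $d\eta/\sqrt{2\pi}$. For large $d$, it follows that
$$\gamma(V)\ge1-\delta-d^2\eta-de^{-d^2/2}\ge1-1.9\,\delta\ge0.81.$$
There are $\exp(O(d\log(d/\delta)))=e^{o(d^2)}$ eligible cubes, hence at most $\exp(e^{o(d^2)})$ possible sets $V$. The estimates below are uniform in $V$.

*Step 2: many deep points.* Fix $\epsilon\in(0,1)$ and put $u=1-e^{-2(1-\epsilon)L/d}$. Then $(1-\epsilon)s\le u\le s$ and $ud\le2L$. Let $\omega=\mathcal N(0,uI)$ and $\nu_x=\mathcal N(x,(1-u)I)$, so that $\int\nu_x\,d\omega(x)=\gamma$. Define
$$A=\big\{x:\ \big||x|^2-ud\big|\le ud^{2/3},\ \ \nu_x(V)\ge3/5\big\}.$$
The Markov and Chebyshev inequalities give $\omega(A)\ge1-0.19/0.4-o(1)\ge1/2$.

Let $x\in A$, and let $H$ be a half-space with $x$ on its boundary. Then $\nu_x(H\cap V)\ge1/2-2/5=1/10$. At the point $x+\sqrt{1-u}\,g$, the log-likelihood ratio is
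$$J=\log\frac{d\nu_x}{d\gamma}=(1-\epsilon)L+\frac{|x|^2-u|g|^2}2+\sqrt{1-u}\,\langle x,g\rangle.$$
Its mean is $(1-\epsilon)L+o(L)$ and its variance is $O(L)$. So $J\le(1-\epsilon)L+o(L)$ with $\nu_x$-probability at least $19/20$. For large $d$,
$$\gamma(H\cap V)=\int_{H\cap V}e^{-J}\,d\nu_x\ge\tau:=e^{-(1-\epsilon/2)L}.\tag{4}$$

*Step 3: one template.* All $m$ points of a template $R$ lie in $V$ with probability at least $(1-1.9\,\delta)^m\ge e^{-2.2\delta m}\ge2^{-b/2}$. Condition on this event. The points remain independent, and $R\subseteq\operatorname{conv}V\subseteq\mathcal S$.

Fix $x\in A$, and suppose $x\notin R$. Almost surely, the cone $\{\theta:\langle y-x,\theta\rangle\le0\text{ for all }y\in R\}$ is nonzero, pointed and polyhedral, so it has an extreme ray. This gives a hyperplane spanned by $x$ and $d-1$ sample points, with all other points on one side. By (4), the conditional probability that $x\notin R$ is at most
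$$2\binom m{d-1}(1-\tau)^{m-d+1}\le2\exp\big(2dL-de^{\epsilon L/2}/10\big)=o(1).$$
By Fubini's theorem and Markov's inequality, $\omega(R\cap A)\ge1/4$ with conditional probability at least $1/2$. On $A$,
$$\frac{d\gamma}{d\omega}(x)=u^{d/2}\exp\left(\frac{(1-u)|x|^2}{2u}\right)=(ue^{1-u})^{d/2}e^{o(d)}.$$
So with unconditional probability at least $2^{-b/2-1}$, the template satisfies
$$R\subseteq\operatorname{conv}V,\qquad\gamma(R)\ge(1-\epsilon)^{d/2}(se^{1-s})^{d/2}e^{-o(d)}.\tag{5}$$

*Step 4: all regions.* For a fixed $V$, all $2^b$ templates fail (5) with probability at most $\exp(-2^{b/2-1})$. Since $b\ge d^2$, the union bound over the $\exp(e^{o(d^2)})$ sets $V$ is less than $1$ for large $d$. Some dictionary therefore contains a template satisfying (5) for every $V$. As $\epsilon$ was arbitrary, the lower bound follows.

Finally, if $\log b=o(d)$, then $s=(1+o(1))\,2L/d=o(1)$, which gives the second formula. ∎
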